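Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Finite Convergence to Sequence Independent Lifting Is Undecidable for One Linking Row

A lifting function that is not superadditive may become so after a few integer variables are lifted. We prove that no algorithm can decide whether some finite set of lifted variables makes all further lifting sequence independent, and that no computable function bounds the number of variables needed. This holds when the lifted variables appear in a single row, the other variables satisfy mixed-integer side constraints, and the lifting function is continuous and piecewise linear with a bounded number of pieces. In contrast, for nonnegative columns and two-slope lifting functions with finitely many rational breakpoints that end with the larger slope, an explicit finite sequence always succeeds.

*Subject classifications:* integer programming: theory, lifting, superadditive functions, undecidability.

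## 1. Introduction

When the lifting function of an inequality is superadditive, the lifting coefficients do not depend on the order of the variables. This is due to Wolsey (1977) for 0–1 programming, to Gu et al. (2000) for mixed 0–1 programming, and to Atamtürk (2004) for general mixed-integer programming. When it is not superadditive, there are two remedies. One is to use a superadditive lower bound, which may not give a facet. The other is to lift a few, possibly fictitious, variables first, in the hope that the new lifting function is superadditive. The second remedy keeps every coefficient exact. Dey and Wolsey (2010) and Basu et al. (2019), the closest earlier work, study it for multirow cuts. They show that for certain triangle cuts one lifted variable determines all the remaining coefficients.

We show that this remedy cannot be made into a general method. Given an inequality, it is undecidable whether any finite set of lifted variables leads to sequence independence. When such a set exists, its least size has no computable bound. The construction has one linking row and side constraints on the variables of the restriction. Its lifting function is continuous and piecewise linear, with a bounded number of pieces and slopes from a fixed finite set. We also give a positive result for two-slope functions, which covers mixed-integer knapsacks with bounded integer and unbounded continuous variables.

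Earlier negative results concern the complexity of lifting a given list of variables (Hartvigsen and Zemel 1992, Chen and Dai 2021). To our knowledge, the decidability of the present question has not been studied. Our reduction starts from the programs of Conway (1987). The idea of fitting an unbounded computation into a bounded interval by shrinking its steps comes from hybrid systems and signal machines (Asarin and Maler 1998, Durand-Lose 2006, Brihaye et al. 2011). Keeping function values in a narrow band, so that most superadditivity conditions hold automatically, is a standard device for group problems.

## 2. Sequential Lifting

Let $X$ be a rational mixed-integer set, and let

$$P=\{(x_R,x_F): x_R\in X,\ x_F\in\mathbb Z_+^F,\ a_Rx_R+a_Fx_F\le b\}.$$

The variables $x_F$ appear in one *linking row*. Their columns $a_i$ belong to $D$, where $D=\mathbb R_+$ or $D=\mathbb R$. The *seed* $\pi_Rx_R\le\pi_o$ is valid and tight for the restriction $x_F=0$. Its lifting function is

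$$\Phi(a)=\pi_o-\max\{\pi_Rx_R: x_R\in X,\ a_Rx_R\le b-a\},$$

which we assume to be finite on $D$. As in §5 of Atamtürk (2004), the side constraints $X$ are not perturbed by $a$.

DEFINITION 1. A *lifting* $E$ is a finite list of pairs $(a_i,\pi_i)\in D\times\mathbb R$ such that $\pi_Ex\le\Phi(a_Ex)$ for all $x\in\mathbb Z_+^E$. Its lifting function is

$$\Phi_E(a)=\inf\{\Phi(a+a_Ex)-\pi_Ex: x\in\mathbb Z_+^E\}.$$

Thus a lifting is a valid inequality $\pi_Rx_R+\pi_Ex_E\le\pi_o$. The largest valid coefficient for one more variable, with column $a$, is $\inf_{k\ge1}\Phi_E(ka)/k$ over the integers $k$ (Wolsey 1976). We call it the *exact coefficient*. A lifting is *exact* if each of its coefficients is exact given the preceding ones.

DEFINITION 2. A lifting $E$ is *final* if any two rational columns in $D$, lifted exactly after $E$, receive the same coefficients in both orders.

THEOREM 1 (Atamtürk 2004, Theorem 5 and Remark 5). *If $\Phi_E$ is superadditive on $D$, then a further variable with column $a$ has exact coefficient $\Phi_E(a)$ in every sequence. In particular, $E$ is final.*

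REMARK 1. Adding a linear function $\sigma a$ to $\Phi$ adds $\sigma a_i$ to each coefficient. It does not affect exactness, finality, or superadditivity.

## 3. Zigzag Systems

We first encode a computation by inequalities between piecewise linear functions of one variable.

DEFINITION 3. For rational $\alpha,\beta\in[1/3,2]$, an *$(\alpha,\beta)$-zigzag* is a continuous function on $[0,1]$ that vanishes at 0 and 1 and has finitely many linear pieces, each of slope $\alpha$ or $-\beta$. A *zigzag system* has finitely many unknown zigzags $Z_i$ with prescribed $(\alpha_i,\beta_i)$, and finitely many *clauses*

$$\min(g',\,Z_j: j\in J)\ \le\ \max(g,\,Z_i: i\in I)\quad\text{on }[0,1].\tag{1}$$

Here $g$ and $g'$, which may be absent, are given rational piecewise linear functions that are 1-Lipschitz and vanish at 0 and 1.

By distributivity, any equation or inequality between expressions built with max and min can be written as clauses.

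Given finitely many disjoint open subintervals of $[0,1]$, the *standard* zigzag on them vanishes at their endpoints. It has one peak over each of them and one valley under each remaining interval.

LEMMA 2. *Let $A_1,\dots,A_r,B_1,\dots,B_s$ be zigzags. The inclusion $\bigcap_i\{A_i>0\}\subseteq\bigcup_j\{B_j>0\}$ holds up to finitely many points if and only if some $(1,1)$-zigzag $H$ satisfies*

$$\min(H,A_1,\dots,A_r)\le0\le\max(H,B_1,\dots,B_s).$$

PROOF. Zigzags have finitely many zeros. Away from these zeros, if all $A_i>0$, the inequalities force $H<0$ and then some $B_j>0$. Conversely, take $H$ standard on the components of $\bigcap_j\{B_j<0\}$. The right inequality holds by construction. The left one can fail only on an open set where the inclusion fails. □

Using conjunctive normal form, we can therefore impose any Boolean identity among the positive sets of zigzags, up to finitely many points. The next lemma relates the lengths of consecutive intervals. Write $Z^+=\max(Z,0)$.

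LEMMA 3. *Let $0<\lambda\le1$ be rational and $\mu=1/(1+2\lambda)$. Let $Z,Z',W,W'$ be zigzags with parameters $(1,1),(2,1),(1,\mu),(2,\mu)$ that satisfy*

$$W^+=\max(Z,W')^+,\qquad Z^+=\min(W,Z')^+.\tag{2}$$

*Then $\{Z>0\}$ consists of the initial $1/(1+\lambda)$ fraction of each component of $\{W>0\}$. Conversely, any finitely many disjoint open subintervals of $[0,1]$ are the components of $\{W>0\}$ for some solution of (2).*

PROOF. By (2), $Z^+\le W^+$. Neither $W'$ nor $Z'$ has a piece of slope 1. Hence, wherever one of $W$ and $Z$ is positive and rising, $W=Z$.

On a component $(u,v)$ of $\{W>0\}$, the two functions therefore rise together up to the first peak of $W$, say at $u+h$. Just after the peak, $W$ has slope $-\mu$ and $Z$ has slope $-1$, so $Z^+<W$. As long as $Z^+<W$, the function $W$ keeps falling, and $Z^+$ falls with slope $-1$ or is zero. Thus $Z^+<W$ persists up to $v$. It follows that $Z$ is positive exactly on $(u,u+2h)$, and $v-u=h+h/\mu=2h(1+\lambda)$.

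For the converse, define $h$ by this formula for each interval $(u,v)$. Take $W$ standard on the intervals $(u,v)$, take $Z$ and $Z'$ standard on the intervals $(u,u+2h)$, and take $W'$ standard on the intervals $(u+h/2,v)$. On $[u,u+h]$ we have $W'\le W=Z\le Z'$. On $[u+h,v]$ we have $W'=W$ and $Z'^+=Z^+\le W$. Elsewhere all four functions are nonpositive. Hence (2) holds. □

We call the sets $U=\{Z>0\}$ and $V=\{Z<0<W\}$ a *delay of ratio $\lambda$*. Each component of $U$ is immediately followed by an interval $\lambda$ times as long. The set $V$ is the union of these followers, and it is disjoint from $U$.

A *program* is a finite list of positive fractions. On input $N_0\in\mathbb Z_{++}$, it repeatedly multiplies the current integer $N_n$ by the first fraction that gives an integer $N_{n+1}$. It halts if there is no such fraction. There is a fixed program whose set of halting inputs is undecidable (Conway 1987).

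LEMMA 4. *Fix a program. From an input one can compute a zigzag system with the following properties.*

(i) *If the program halts, the system has a rational solution.*

(ii) *If the program performs at least $T$ multiplications, then in every solution the unknowns have more than $T$ local maxima in $(0,1)$ in total.*

*The slopes lie in a finite set that depends only on the program. The numbers of unknowns, clauses, and pieces of given functions are bounded in terms of the program.*

PROOF. Let $M\ge2$ be a common denominator of the fractions. The fraction applied to $N_n$ depends only on $r=N_n\bmod M$. If it exists, write it as $k_r/M$; otherwise call $r$ *halting*. Multiplying the input by $M+1$ changes no residue, so we may assume that every $N_n>M$.

*The intended solution.* For each $N_n$ in the run, let $B_n$ be an open interval of length $M^{-n}/2$, called a *block*. The blocks are placed consecutively from 0 and fit in $[0,1]$. The *unit* of $B_n$ is $u_n=|B_n|/N_n$. Thus $u_n=k_ru_{n+1}$ for $r=N_n\bmod M$.

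The first *step* is the last unit of $B_0$. Each later block $B_{n+1}$ is cut into one step of $k_r$ units, followed by $N_{n+1}-k_r>0$ steps of one unit. A step in $B_n$ has a *state* $q=(e,r,k)$, where

- $e=n\bmod2$ is its parity;
- $r$ is the number of units from the start of $B_n$ to the end of the step, modulo $M$;
- $k$ is its length in units.

The next step is $1/k$ times as long. If it has parity $e'$, its state is $\delta(q,e')$, where

$$\delta((e,r,k),e)=(e,\,r+1\bmod M,\,1),\qquad \delta((e,r,k),1-e)=(1-e,\,k_r\bmod M,\,k_r).$$

The second value is undefined if $r$ is halting. There are finitely many states, and consecutive steps have different states.

*The system.* Introduce a delay $(U_q,V_q)$ of ratio $1/k$ for each state $q=(e,r,k)$. Introduce also delays $(U_0,V_0)$ and $(U_1,V_1)$ of ratio $1/M$. By Lemma 2, we may impose, up to finitely many points,

$$U_{q'}=S_{q'}\cup\bigcup_{\delta(q,e)=q'}(V_q\cap V_{1-e}),\qquad U_e=S_e\cup\bigcup_{q\text{ of parity }e}U_q.\tag{3}$$

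Here $S_0=B_0$ and $S_1=\varnothing$. The set $S_{q'}$ is the first step if $q'$ is its state, and is empty otherwise. The two nonempty sets are the positive sets of given standard $(1,1)$-zigzags.

We intend $U_q$ to be the union of the steps in state $q$, and $U_e$ the union of the blocks of parity $e$. If the program halts, these sets satisfy (3). Indeed, the follower of the last step lies in the follower of the last block, and the corresponding value of $\delta$ is undefined. Lemmas 2 and 3 then give a rational solution, which proves (i).

*Every solution follows the run.* Suppose the sets $U$ of a solution agree with the intended ones on $(0,t)$, where $t$ is less than the right end of some block. Call a set *on* if it contains $(t,t+\varepsilon)$ for some $\varepsilon>0$, and *off* otherwise. It suffices to show that exactly the intended sets $U$ are on.

If $t<1/2$, then $V_0$ and $V_1$ are off, and the claim follows from (3). Otherwise, let the step just to the left of $t$ have state $q$ and lie in the block $B$, of parity $e$. By the delay property:

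- $V_q$ is on exactly when $U_q$ is off, and $V_e$ is on exactly when $U_e$ is off;
- the set $V$ of the preceding step's state is on exactly when $t$ is interior to the current step;
- $V_{1-e}$ is on exactly when $t$ is interior to $B$;
- all other sets $V$ are off.

If $t$ is interior to the step, (3) turns on $U_q$ and $U_e$. Then $V_q$ and $V_e$ are off, so no other set $U$ is on.

Now let $t$ be the end of the step. If $U_q$ were on, the sets $V$ of all states would be off, contradicting (3). Hence $V_q$ is on. If $t$ is interior to $B$, then (3) turns on $U_{\delta(q,e)}$ and $U_e$, and $V_e$ is off. If $t$ is the end of $B$, then $V_{1-e}$ is off, so $U_e$ is off by (3), and $V_e$ is on. Then (3) turns on $U_{\delta(q,1-e)}$ and $U_{1-e}$. In both cases no other set $U$ is on, as intended.

After $T$ multiplications there are $T+1$ blocks. Thus $U_0$ and $U_1$ together have more than $T$ components, and each contains a local maximum of the corresponding zigzag. □

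## 4. Configurations

Next we replace a zigzag system by a problem about finite sets of points, which will be the lifted variables. Add the clause $Z_i\le Z_i$ for every unknown, and extend the given functions by zero to $\mathbb R$. Let

$$\psi_i(t)=\max(\beta_it,-\alpha_it),\qquad \tau_i(t)=\min(\alpha_it,\beta_i(1-t)),\qquad \tau(t)=3\min(t,1-t).$$

We build a bipartite graph of *sites*. Each lower site $v$ has a *ceiling* $\overline h_v$, and each upper site $w$ has a *floor* $\underline h_w$. Each edge has a subadditive *shape* $\psi$.

- For each unknown $Z_i$, there is a lower site $i^-$ with ceiling $\tau_i(t)$ and an upper site $i^+$ with floor $-\tau_i(1-t)$. They are joined by an edge of shape $\psi_i$.
- For each clause $\gamma$ of the form (1), there is a lower site $\gamma^-$ with ceiling $\min(\tau,g')$ and an upper site $\gamma^+$ with floor $\max(-\tau,g)$. They are joined by an edge of shape $4|t|$.
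- For this clause, $i^-\gamma^+$ is an edge of shape $\psi_i$ for each $i\in I$, and $\gamma^-j^+$ is an edge of shape $\psi_j$ for each $j\in J$.

A *point* on a lower site $v$ is a pair $(s,h)$ with $h\le\overline h_v(s)$. A point on an upper site $w$ is a pair $(t,h')$ with $h'\ge\underline h_w(t)$. Points on the two ends of an edge of shape $\psi$ *conflict* if

$$h-h'>\psi(t-s).$$

DEFINITION 4. A *configuration* is a finite set of points without conflicts. It is *complete* if there is no conflict between two points each of which could be added to it.

The *current ceiling* $\overline h{}^*_v(s)$ is the greatest height at which a point can be added at $s$. It is the minimum of $\overline h_v(s)$ and the values $h'+\psi(t-s)$ over the points on adjacent sites. The *current floor* $\underline h{}^*_w$ is defined symmetrically. Completeness means that $\overline h{}^*_v(s)-\psi(t-s)\le\underline h{}^*_w(t)$ for all edges $vw$ and all $s,t$.

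LEMMA 5. (i) *A rational solution of the system gives a complete rational configuration with heights in $[-1,1]$. Its points can be added one at a time, each on the current ceiling or floor of its site.*

(ii) *A complete configuration gives a solution in which every local maximum of $Z_i$ in $(0,1)$ is a point of the configuration on $i^-$.*

PROOF. For any configuration, define

$$\hat Z_i(t)=\max_{(s,h)\text{ on }i^-}\{h-\psi_i(t-s)\},\qquad \check Z_i(s)=\min_{(t,h')\text{ on }i^+}\{h'+\psi_i(t-s)\},$$

with $\max\varnothing=-\infty$ and $\min\varnothing=+\infty$. Subadditivity of $\psi_i$ gives

$$\hat Z_i\le\check Z_i,\qquad \hat Z_i\le\overline h_{i^-},\qquad \check Z_i\ge\underline h_{i^+}.\tag{4}$$

For a clause $\gamma$, let

$$G=\min(\tau,g',\check Z_j:j\in J),\qquad F=\max(-\tau,g,\hat Z_i:i\in I).$$

Both functions are 3-Lipschitz, and $G\le0\le F$ outside $(0,1)$.

(i) Put every vertex of the graph of $Z_i$, including its endpoints, on both $i^-$ and $i^+$. Put no points on the clause sites. The slopes of $Z_i$ ensure that this is a configuration, and that $\hat Z_i=\check Z_i=Z_i$ on $[0,1]$. Outside $[0,1]$, the two endpoints give $\hat Z_i=\overline h_{i^-}$ and $\check Z_i=\underline h_{i^+}$. Hence the current ceiling of $i^-$ is $\hat Z_i$, and the current floor of $i^+$ is $\check Z_i$.

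For an edge $i^-w$ we have $\hat Z_i(s)-\psi_i(t-s)\le\hat Z_i(t)\le\underline h{}^*_w(t)$. Edges at $i^+$ are symmetric. On an edge $\gamma^-\gamma^+$, the current ceiling is $G$ and the current floor is $F$. The clause gives $G\le F$, so $G(s)-4|t-s|\le F(t)$. Thus the configuration is complete.

Add the vertices of each $Z_i$ from left to right. The vertex $(0,0)$ lies on both the ceiling and the floor. A vertex at the end of a rising piece lies on the current ceiling of $i^-$, because the preceding vertex is on $i^+$. Once added there, it lies on the current floor of $i^+$, and we add it to $i^+$ too. Falling pieces are symmetric.

(ii) We claim that $G\le F$ for every clause. Otherwise, let $u$ be the left end of a component of the bounded open set $\{G>F\}$. Then $F(u)=G(u)$.

Every point $(s,h)$ of the configuration on $\gamma^-$ has $h\le G(s)$. If $s\ne u$, then $h-4|u-s|<G(u)=F(u)$. If $s=u$, then $h-4|t-s|<F(t)$ for all $t>u$. In both cases $h-4|t-s|<F(t)$ just to the right of $u$. There are finitely many points, so the current floor of $\gamma^+$ equals $F$ just to the right of $u$. Symmetrically, the current ceiling of $\gamma^-$ equals $G$ there. Since $G>F$ there, this contradicts completeness and proves the claim.

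On $(0,1)$, by (4), $\tau$ is larger than every term of $F$, and $-\tau$ is smaller than every term of $G$. Hence

$$\min(g',\check Z_j:j\in J)\le\max(g,\hat Z_i:i\in I).$$

The clause $Z_i\le Z_i$ and (4) now show that $\hat Z_i=\check Z_i$ on $[0,1]$, and that this function vanishes at 0 and 1. It is therefore an $(\alpha_i,\beta_i)$-zigzag, and these zigzags satisfy all clauses. A local maximum of $\hat Z_i$ is one of the points that define it. □

## 5. Undecidability

Number the sites $1,\dots,K$, and let $c_v=100\cdot3^v$ and $p=100\cdot3^{K+1}$. The numbers $c_v$ and $c_v+c_w$, for $v\le w$, are distinct multiples of 100 in $(0,p)$. Define

$$\begin{aligned}
\Theta(c_v+s)&=\max\{-8,\,-6+\overline h_v(s)\} &&\text{for a lower site }v,\ |s|\le7,\\
\Theta(c_w-t)&=\max\{-8,\,-6-\underline h_w(t)\} &&\text{for an upper site }w,\ |t|\le7,\\
\Theta(c_v+c_w-t)&=\min\{-8,\,-12+\psi(t)\} &&\text{for an edge }vw\text{ of shape }\psi,\ |t|\le14,
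\end{aligned}$$

and $\Theta=-8$ elsewhere. Thus $\Theta$ has a hill for each site and a notch for each edge.

The ceilings are at most $3/2$, and at most $-2$ for $|s|\ge7$. The floors satisfy the symmetric bounds, and $\psi(\pm14)>4$. Hence $\Theta$ is continuous and 4-Lipschitz, and $-12\le\Theta\le-4$. Let

$$\omega(a)=\max\{-4a,\,4(a-p)\},\qquad \Phi=\max(\omega,\Theta).$$

For $D=\mathbb R_+$, use these formulas on all of $D$. For $D=\mathbb R$, extend $\omega$, $\Theta$, and $\Phi$ periodically from $[0,p]$, and read columns modulo $p$. In both cases $\Phi(0)=0$, and $\Phi=\Theta$ on the hills and notches. Moreover,

$$\Phi(u+a)\ge\Phi(u)+\omega(a)\qquad\text{for all }u,a\in D.\tag{5}$$

For $D=\mathbb R$, this is the Lipschitz bound, since $\omega(a)=-4\operatorname{dist}(a,p\mathbb Z)$. For $D=\mathbb R_+$, combine the Lipschitz bound with $\Phi(u+a)\ge4u+4(a-p)\ge\Phi(u)+4(a-p)$.

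A pair $(a,\pi)$ is *admissible* if $\pi\le\Phi(a)$. A pair with $-8<\pi\le\Theta(a)$ *represents* a point as follows.

- The pair $(c_v+s,-6+h)$ represents $(s,h)$ on the lower site $v$.
- The pair $(c_w-t,-6-h')$ represents $(t,h')$ on the upper site $w$.

All points with heights in $(-2,2)$ are represented. This includes both points of any conflict, since a conflict requires $3/2\ge h>h'\ge-3/2$.

LEMMA 6. (i) *A finite list of admissible pairs is a lifting if and only if the points it represents form a configuration.*

(ii) *For a lifting $E$, the value $\Phi_E(a)$ is the largest $\pi$ such that $(a,\pi)$ is admissible and creates no conflict with $E$. It is also the exact coefficient of $a$.*

(iii) *For a lifting $E$, the following are equivalent: $\Phi_E$ is superadditive; $E$ is final; the configuration of $E$ is complete.*

PROOF. Call a pair *idle* if $\pi\le\omega(a)$. An admissible pair that is not idle has $\pi\le\Theta(a)\le-4$. We first show that two admissible pairs satisfy

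$$\pi+\pi'>\Phi(a+a')\tag{6}$$

if and only if they represent conflicting points.

Suppose (6) holds. By (5), neither pair is idle, so $\pi,\pi'\le-4$. Since $\Phi\ge-12$, both coefficients exceed $-8$. The pairs therefore represent points, say on sites $v$ and $w$. Also $\Theta(a+a')<-8$, so $a+a'$ lies in a notch. It is within 14 of $c_v+c_w$, so $vw$ is an edge. Then (6) reads $-12+h-h'>-12+\psi(t-s)$, which is a conflict. The converse follows from the same calculation. In particular, no pair satisfies (6) with itself.

(i) A conflict violates validity by (6). Suppose there is no conflict. By (5), it suffices to check $\pi_Ex\le\Phi(a_Ex)$ when $x$ uses no idle pair. If the entries of $x$ sum to at most one, this is admissibility. If they sum to two, it is the failure of (6). If they sum to three or more, then $\pi_Ex\le-12\le\Phi(a_Ex)$.

(ii) Let $\pi$ be the stated largest value. It is the minimum of $\Phi(a)$ and the numbers $\Phi(a+a_i)-\pi_i$ for $i\in E$. Hence $\Phi_E(a)\le\pi$. By (i), appending $(a,\pi)$ to $E$ gives a lifting. Thus $\pi$ is at most the exact coefficient, which is at most $\Phi_E(a)$.

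(iii) Suppose the configuration is complete. By (i) and (ii), we may append both $(a,\Phi_E(a))$ and $(a',\Phi_E(a'))$ to $E$ and obtain a lifting. Therefore $\Phi_E(a)+\Phi_E(a')\le\Phi_E(a+a')$. Superadditivity implies finality by Theorem 1.

Suppose the configuration is not complete. Then a point on a current ceiling conflicts with a point on a current floor. By continuity, we may take their first coordinates to be rational. By (ii), they are represented by pairs $(a,\Phi_E(a))$ and $(a',\Phi_E(a'))$. Each column receives its value of $\Phi_E$ when it is lifted first, but the two values are not valid together. Hence $E$ is not final. □

It remains to obtain $\Phi$ from a mixed-integer set. The function $f(a)=\Phi(a)+4a$ is nondecreasing and vanishes on $[0,2]$. Consider

$$P=\Big\{(y,\theta,x_F):\ \sum_{i\in F}a_ix_i\le y,\quad \theta\ge f(y),\quad y\in D,\quad x_F\in\mathbb Z_+^F\Big\}.\tag{7}$$

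Here capacity $y$ is bought at the piecewise linear cost $f$. The seed $\theta\ge0$ defines a facet of the convex hull of the restriction in the $(y,\theta)$-plane, and its lifting function is $f$.

To write the side constraint linearly, put $y=y'+z$ and $\theta\ge f(y')+\sigma z$ with $0\le y'\le p$. Model $f$ on $[0,p]$ with one binary variable per piece. For $D=\mathbb R_+$, take $z\ge0$ and $\sigma=8$, the largest slope of $f$. For $D=\mathbb R$, take $z\in p\mathbb Z$ and $\sigma=4$.

THEOREM 7. *Fix a program, and let $D=\mathbb R_+$ or $D=\mathbb R$. From an input one can compute a set (7) whose seed has the following properties.*

(i) *If the program halts, there is an exact lifting with positive rational columns whose lifting function is superadditive on $D$.*

(ii) *If the program performs at least $T$ multiplications, every final lifting has more than $T$ variables. In particular, there is no final lifting if the program does not halt.*

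*The lifting function of the seed is rational, continuous, and piecewise linear. Its slopes lie in a finite set that depends only on the program. Its number of pieces, counted per period if $D=\mathbb R$, is bounded in terms of the program.*

PROOF. Apply the construction to the system of Lemma 4. By Remark 1, we may work with $\Phi$ in place of $f$. The bounds on slopes and pieces follow from those in Lemma 4.

If the program halts, Lemmas 4(i) and 5(i) give a complete configuration whose points can be added on the current ceilings and floors. By Lemma 6, the pairs representing them form an exact lifting $E$, and $\Phi_E$ is superadditive.

Conversely, let $E$ be any final lifting, exact or not. Its configuration is complete by Lemma 6. Lemma 5(ii) gives a solution of the system with at most $|E|$ local maxima in $(0,1)$. Lemma 4(ii) then gives $|E|>T$. □

COROLLARY 8. *For sets (7), it is undecidable whether the seed has a final lifting. It is also undecidable whether it has a lifting with a superadditive lifting function. Among the seeds that have such liftings, the least number of variables needed is not bounded by any computable function of the encoding length. These statements hold even with a fixed finite set of slopes and a fixed bound on the number of pieces, per period if $D=\mathbb R$.*

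PROOF. Use a program with an undecidable set of halting inputs in Theorem 7. A computable bound on the number of variables would bound the length of every halting run, and so would decide halting. □

REMARK 2. Theorem 7 also holds if the lifted variables are binary, or have any positive integer upper bounds. In Lemma 6, every violation of validity is witnessed by two distinct variables at value one, and $\Phi_E$ is attained with at most one variable at value one.

REMARK 3. A seed with no final lifting can be very small. Keep only two sites, with ceiling $\tau$ and floor $-\tau$, joined by an edge of shape $4|t|$. The proof of Lemma 5(ii) shows that no configuration is complete. The resulting $\Phi$ has two hills, one notch, and five slopes.

REMARK 4. These results concern exact sequence independence. They give no lower bound on the loss from using a superadditive approximation of $\Phi$.

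## 6. Application: Mixed-Integer Knapsacks

The zigzag systems use several slopes. With only two, the outcome is different. Suppose $X$ imposes finite bounds on the integer variables and only nonnegativity on the continuous variables, one of which has a negative coefficient in the row. Then the lifting function of a rational seed is the minimum of finitely many translates of one convex function with at most two slopes. It has finitely many rational breakpoints and ends with its largest slope. After the row is scaled, the next proposition applies.

The parity step in its proof is adapted from the theory of symmetric numerical semigroups (Fröberg et al. 1987).

PROPOSITION 9. *Let $D=\mathbb R_+$. Suppose $\Phi$ is continuous and piecewise linear with two slopes and integer breakpoints, and has the larger slope on $[T,\infty)$ for a positive integer $T$. Lifting the columns $T-\frac12,T-1,\dots,\frac12$ exactly, in this order, gives a superadditive lifting function.*

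PROOF. By Remark 1 and scaling, assume that the slopes are 0 and 1. Double both axes, so that the columns are $2T-1,\dots,1$ and $\Phi$ is even at even integers. If $E$ has integer data, then $\Phi_E$ is integral at the integers and has constant slope 0 or 1 between consecutive integers.

Say that $E$ *absorbs* $a$ if $\Phi_E(u+a)\ge\Phi_E(u)+\Phi_E(a)$ for all $u\ge0$. Every lifting absorbs all $a\ge2T$, because $\Phi_E=\Phi$ on $[2T,\infty)$ and $\Phi_E(u)\le u$. A column lifted with coefficient $\Phi_E(a)$ is absorbed from then on.

Suppose that $E$ has integer data and absorbs all integers larger than the next column $a$. Let $\pi=\Phi_E(a)$. For $x\ne0$, the integer $a+a_Ex$ is absorbed, so

$$\Phi(2a+a_Ex)\ge\pi+\Phi_E(a+a_Ex)\ge2\pi+\pi_Ex.$$

Since $a+1$ is absorbed,

$$2\pi\le\pi+\Phi_E(a+1)\le\Phi(2a+1)\le\Phi(2a)+1.$$

Both $2\pi$ and $\Phi(2a)$ are even, so $2\pi\le\Phi(2a)$. Together these give $2\pi\le\Phi_E(2a)$. Since $2a$ is absorbed, induction gives $k\pi\le\Phi_E(ka)$ for all $k$. Thus the integer $\pi$ is the exact coefficient, and the process continues.

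At the end, $\Phi_E$ is superadditive on $\mathbb Z_+$. The function $\Phi_E(u+a)-\Phi_E(u)-\Phi_E(a)$ is affine on each triangle cut out by the lines on which $u$, $a$, or $u+a$ is an integer. It is nonnegative at their vertices, and hence everywhere. □

We do not know whether the problem is decidable for knapsacks with bounded continuous variables, or for single-node flow sets.
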